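# Cooperation from Aspiration Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oechssler (2001) considers two or more groups that play a finite symmetric game whose joint payoff has a unique local maximum. He finds that win–stay, lose–shift learning, with the population average as aspiration level, selects this maximum as trembles become rare. This note gives a short, self-contained proof. Instead of stochastic stability theory, it uses the fact that a stationary process enters a set as often as it leaves it.

JEL classification numbers: C72, C73, L13.

## 1 Introduction

People who earn less than those around them have a reason to try something new. Dixon (2000) showed that this motive can produce collusion in a continuum of duopoly markets. Oechssler (2001) obtained the corresponding result for finitely many groups, at least two, that play a finite symmetric $n$-person game. If the joint payoff has a unique local maximum and trembles are rare, then in the long run all groups play that maximum almost all of the time.

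Oechssler's proof is the only one I know.[^1] It is brief on the page, but it rests on three further results. The first is that the limit distribution is carried by the absorbing sets of the process without trembles (see Samuelson, 1994). The second is that in these sets all players earn the same. This is stated without argument, although it depends on the symmetry of the game, as an example below shows. The third is that the limit can be identified by counting the trembles needed to enter and to leave a basin of attraction. That criterion is usually obtained from the spanning tree characterization of stochastic stability (Kandori, Mailath and Rob, 1993; Young, 1993) or from the radius–coradius theorem of Ellison (2000).

In this note I prove the full result without absorbing sets, basins of attraction, trees or waiting times. The first and third results are replaced by one inequality, which is proved in a few lines and applied twice. The second is replaced by a count that falls at every step of an explicit path. The existence of the limit distribution need not be known in advance, and the rate of convergence comes with the proof.

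Each ingredient has a precedent. Two observations are Oechssler's: one tremble can make another group entirely unsatisfied, and destroying all cooperation at once takes a tremble in every cooperating group. The counting step is a variant of the cohort argument of Yongacoglu, Arslan and Yüksel (2023, Theorem 3.6), who study symmetric games in which players are satisfied by approximate best replies. Bounding stationary probabilities by equating inflow and outflow is classical (see e.g. Popov and Volkov, 2025, Lemma 2.1), and Betz and Le Roux (2015) use a related identity to study stochastic stability. What this note adds is that the flows across just two sets settle the matter: the set where *all* groups cooperate and the set where *some* group does.

## 2 Learning with a common aspiration level

The model is that of Oechssler (2001). Each of $k\ge 2$ fixed groups repeatedly plays an $n$-person game with finite action set $A$ and payoffs $\Pi_i(a)$, $a\in A^n$. The game is symmetric, that is, permuting the players' actions permutes their payoffs in the same way. In particular, two members of a group who use the same action earn the same payoff.

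A *state* lists the actions of all $nk$ players. A player is *satisfied* if she earns at least the current average payoff of the whole population. A satisfied player repeats her action with probability $1-\varepsilon$ and *trembles* with probability $\varepsilon$. Trembling players and unsatisfied players draw their next actions from fixed distributions with full support on $A$. All randomizations are independent. For $0<\varepsilon<1$ every transition has positive probability, so there is a unique stationary distribution $\mu_\varepsilon$.

The joint payoff $\Pi(a)=\sum_i\Pi_i(a)$ has the *unique local maximum* $a^c$ if, for all $a\in A^n$,

$$
a\ne a^c \iff \Pi(a_i',a_{-i})>\Pi(a)\ \text{ for some } i \text{ and some } a_i'\in A. \tag{1}
$$

A global maximizer of $\Pi$ exists and cannot be improved upon, so $a^c$ is the only one. Since $\Pi$ is invariant under permutations, $a^c=(c,\dots,c)$ for some action $c$. I say that a group *cooperates* if it plays $a^c$, and I write $s^c$ for the state in which all groups cooperate. A member of a cooperating group earns $\Pi(a^c)/n$, which the population average can never exceed. Hence *members of a cooperating group are always satisfied*.

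The following example, which is not needed for the proof, shows why symmetry has to be used away from $a^c$ as well. Three players sit on a circle and choose $c$ or $d$. Let $m$ be the number who choose $d$. All earn $1$ if $m=0$, and all earn $0$ if $m=3$. Otherwise exactly one $c$-player has a $d$-player as her clockwise neighbor. These two earn $1$ each, and the third player earns $1-m$. The joint payoff is $3-m$, so (1) holds. But the two neighbors are satisfied whatever anybody else does, and without trembles payoffs remain unequal forever. This game is invariant under rotations but not under all permutations.

**Proposition 1** (Oechssler, 2001) *Let $k\ge2$ groups play a finite symmetric game that satisfies (1). Then $\mu_\varepsilon(s^c)\to1$ as $\varepsilon\to0$. More precisely, $\mu_\varepsilon(s^c)=1-O(\varepsilon)$.*

**Proof.** Start the process from $\mu_\varepsilon$. For a set of states $X$, let $F(X)$ be the probability that the process leaves $X$ at a given step. This is also the probability that it enters $X$ at that step, because the probability of being in $X$ is constant over time. Now take a path from a state $s\notin X$ into $X$, and let $p$ be the product of its transition probabilities. Then

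$$
\mu_\varepsilon(s)\,p\le F(X). \tag{2}
$$

Indeed, with probability at least $\mu_\varepsilon(s)\,p$ the process starts at $s$ and follows the path up to its first state in $X$, and in that event it enters $X$ at that particular step.

Call a step *free* if no satisfied player changes her action. By full support, the probability of a free step is bounded away from zero as $\varepsilon\to0$. A step in which exactly one satisfied player changes her action has probability at least a positive constant times $\varepsilon$. The paths below do not depend on $\varepsilon$.

*Step 1. From every state, free steps lead to a state in which all players earn the same.* Divide each non-cooperating group into *blocs* according to the actions its members use. An unsatisfied player belongs to a bloc, and by symmetry her whole bloc is unsatisfied. Let this bloc adopt the action of another bloc in its group or, if there is no other, the action $c$. Let everybody else keep their actions. This step is free and lowers the number of blocs. After finitely many such steps nobody is unsatisfied, and if nobody earns less than the average, all earn the same.

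*Step 2. Let $C$ be the set of states in which some group cooperates. Then $\mu_\varepsilon(s)=O(\varepsilon)$ for every $s\in C\setminus\{s^c\}$.* Follow the path of Step 1 from $s$. Free steps leave a cooperating group intact, so at the end everybody earns $\Pi(a^c)/n$. As $a^c$ is the only maximizer of $\Pi$, the path ends at $s^c$. Leaving $s^c$ takes a tremble, so $F(\{s^c\})\le nk\varepsilon$. The claim follows from (2) with $X=\{s^c\}$.

*Step 3. Also $\mu_\varepsilon(s)=O(\varepsilon)$ for every $s\notin C$.* Leaving $C$ takes a tremble in each cooperating group. Therefore, by Step 2 and $k\ge2$,

$$
F(C)\le n\varepsilon\,\mu_\varepsilon(C\setminus\{s^c\})+(n\varepsilon)^k=O(\varepsilon^2).
$$

Follow the path of Step 1 from $s$. If it ends outside $C$, add two steps. First, one member of group 1 changes her action so as to raise that group's joint payoff, as (1) allows, while everybody else keeps their actions. The population average rises, and the members of group 2, who still earn the old average, are now all unsatisfied. Second, group 2 moves to $a^c$ in a free step. In either case we have a path from $s$ into $C$ for which $p$ is at least a positive constant times $\varepsilon$. Thus (2) with $X=C$ gives $\varepsilon\,\mu_\varepsilon(s)=O(\varepsilon^2)$, as claimed.

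Summing over the finitely many states $s\ne s^c$ completes the proof. ■

[^1]: My comments on that proof refer to the discussion paper of February 2001.
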